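\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dproof}{\noindent Proof.\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tr}{\mathcal{T}^{\mathrm{r}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\vol}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
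{\Large\bf Stopping the Brownian Sheet on Polar Sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the sets in which the $N$ parameter Brownian sheet $B$ with values in
$\R^d$ can be stopped. The paper has two parts.

The first part concerns ordinary stopping points and $d=2$. Given $y\neq0$, we
prove that there is a stopping point $\tau$ with $B(\tau)=y$ almost surely if
and only if $N\geq3$. Three parameters therefore suffice to stop on a set that
is polar for Brownian motion. As a result, the value of a discounted optimal
stopping problem is not bounded by any fixed multiple of the least superharmonic
majorant of the reward.

The second part treats all $N$ and $d$. Let $m=\lceil N/2\rceil$. Away from the
coordinate hyperplanes, no stopping point, ordinary or randomized, can stop the
sheet in a set of zero $(d-2m)$-capacity. For randomized stopping points and
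Ahlfors regular sets this is the only obstruction: a regular set of dimension
$s$ can be reached with positive probability if and only if $s>d-2m$. In
particular, a randomized stopping point can reach a prescribed point exactly
when
\[
d<2\lceil N/2\rceil ,
\]
whereas the sheet visits points exactly when $d<2N$. The construction rests on a
bound for the occupation measure of a sum of Brownian paths which holds whatever
the dependence between the paths.
\end{abstract}

\section{Introduction}

For Brownian motion, optimal stopping is a branch of potential theory. The value
function is the least superharmonic majorant of the reward (see
\cite[Chapter~10]{O}), and a reward placed on a polar set is worthless, because
no stopping time can bring the process there. It is natural to ask which
potential theory plays this role when time has several dimensions.

The basic example is the \emph{Brownian sheet} $B(z)$, $z\in\R_+^N$, with values
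in $\R^d$. This is the continuous centered Gaussian field whose components are
independent, each with covariance $\prod_{i}(z_i\wedge z_i')$. Its range is well
understood. Orey and Pruitt \cite{OP} showed that it hits points exactly when
$d<2N$, and Khoshnevisan and Shi \cite{KS} described by a capacity all the
compact sets that it hits. These theorems do not say where the sheet can be
\emph{stopped}. The visits to a set have in general no first element, and a rule
that selects one visit must do so without seeing the visits that are
incomparable with it.

For two parameters the structure of stopping points is classical. Each of them
lies on an adapted increasing path, by results of Krengel and Sucheston
\cite{KrS} and Mandelbaum and Vanderbei \cite{MV} in discrete time and of Walsh
\cite{W} in continuous time. Optional sampling for supermartingales follows, and
with it the Snell envelope theory of Mazziotto and Szpirglas \cite{MS}.
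Randomized stopping points, in the sense of Baxter and Chacon \cite{BC}, are the
standard tool for proving that an optimum exists; see Dalang \cite{D} and
Nualart \cite{N}. Nualart showed that for $N=2$ the extreme randomized stopping
points are the ordinary ones.

Our starting point is the recent work of Agram, \O ksendal, Proske and
Tymoshenko \cite{AOPT}. They study rules that stop the real valued two parameter
sheet at a prescribed level, ask whether general stopping points can do better,
and describe the value of several two parameter problems as a least superharmonic
majorant. For $N\ge3$ it has been known since \cite{KrS,MV}, through discrete
examples, that a stopping point need not lie on an adapted increasing path. We
know of no earlier work showing that such points can reach a polar set, or
identifying the sets that they can reach.

\medskip
\noindent{Main contributions.}

\medskip
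\noindent{(I) Stopping the planar sheet at a prescribed point.}

Let $d=2$ and $y\neq0$. We construct, for $N\ge3$, an ordinary stopping point
with $B(\tau)=y$ almost surely (Theorem~\ref{thm:plane}). For $N=2$ the sheet
also visits $y$, but no stopping point can find a visit. It follows that the
description of the value by superharmonic majorants fails for $N=3$ by an
unbounded factor, already for continuous rewards with compact support.

\medskip
\noindent{(II) The potential theory of stopping points.}

Let $m=\lceil N/2\rceil$. We prove that for $d\ge2m$ and every stopping point,
randomized or not, the law of $B(\tau)$ on the event that $\tau$ lies in a fixed
compact subset of $(0,\infty)^N$ has a bounded potential of index $d-2m$. In the
other direction, every Ahlfors regular set of dimension larger than $d-2m$ is
reached by a randomized stopping point (Theorem~\ref{thm:main}). Among regular
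sets, then, \emph{randomized stopping points with $N$ parameters reach exactly
the sets that the sheet with $\lceil N/2\rceil$ parameters visits}. For single
points the largest possible dimensions $d$ are as follows.
\begin{center}
\begin{tabular}{l|cccccc}
$N$ & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
the sheet visits the point & 1 & 3 & 5 & 7 & 9 & 11\\
a randomized stopping point reaches it & 1 & 1 & 3 & 3 & 5 & 5
\end{tabular}
\end{center}
The classical agreement between one and two parameters is thus the first case of
an agreement between $2m-1$ and $2m$ parameters.

The obstruction comes from a coupling that folds two parameters into one. The
construction comes from a property of Brownian paths
(Theorem~\ref{thm:paths}), which implies for example that the additive field
built from three Brownian motions in $\R^3$ has a bounded occupation density,
however the three motions depend on each other.

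\medskip
\noindent{Organization of the paper.}
Section~\ref{sec:classical} fixes notation and recalls two classical results.
Section~\ref{sec:contraction} reduces the construction of stopping points to a
one step estimate. Section~\ref{sec:plane} treats the planar problem and
Section~\ref{sec:main} the general one. Section~\ref{sec:value} draws the
consequences for value functions.

\section{Two classical cases}\label{sec:classical}

We order $\R_+^N$ coordinatewise and write $\one=(1,\dots,1)$,
$R_z=\prod_i[0,z_i]$ and $\vol z=z_1\cdots z_N$. The heat kernel of $\R^d$ is
$p_t$, its semigroup is $P_t$, and $P_t\nu(x)=\int p_t(x-w)\nu(dw)$ for a
measure $\nu$. The letters $c,C$ denote positive constants that may change from
line to line.

Put $\phi_\alpha(x)=|x|^{-\alpha}$ for $\alpha>0$ and
$\phi_0(x)=\log^+(1/|x|)$. A Borel set has \emph{positive $\alpha$-capacity} if
it carries a probability measure $\mu$ with
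$\iint\phi_\alpha(x-w)\mu(dx)\mu(dw)<\infty$. For $\alpha<0$, every nonempty set
has positive $\alpha$-capacity by convention.

\subsection{Stopping Brownian motion}

Let $W$ be a Brownian motion in $\R^d$ started at $0$, let $\rho\ge0$, and let
$g\geq0$ be bounded and continuous. Then, over all stopping times,
\begin{equation}\label{eq:classical}
\sup_\tau\E\big[e^{-\rho\tau}g(W(\tau))\big]=\widehat g_\rho(0),
\end{equation}
where $\widehat g_\rho$ is the least majorant of $g$ that is superharmonic for
$\frac12\Delta-\rho$; see \cite[Chapter~10]{O}. Here and below the reward is zero
if one never stops.

\subsection{Sets visited by the Brownian sheet}

By \cite{KS}, a compact set $K$ meets $B([1,2]^N)$ with positive probability if
and only if it has positive $(d-2N)$-capacity. For $N=1$ this is Kakutani's
theorem. For the following sets the criterion is a condition on the dimension.

\begin{definition}
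Let $0\le s\le d$. A nonempty compact set $K\subset\R^d$ is (Ahlfors)
\emph{$s$-regular} if it carries a measure $\mu$ such that
\[
C^{-1}r^s\le\mu\{w:|w-x|\le r\}\le Cr^s\qquad(x\in K,\ 0<r\le1).
\]
\end{definition}

Points, compact smooth submanifolds and self-similar sets with the open set
condition are examples. An $s$-regular set has positive $\alpha$-capacity exactly
when $s>\alpha$. Indeed, for $s>\alpha\geq0$ the measure $\mu$ has finite energy.
For $s\le\alpha$ the set has finite $\alpha$-dimensional Hausdorff measure, and
hence zero capacity \cite[Chapter~8]{M}; when $\alpha=0$ it is a finite set.

\section{Stopping points and a contraction principle}\label{sec:contraction}

Let $\F_z$ be the completed $\sigma$-algebra generated by $B(z')$, $z'\le z$.

\begin{definition}
A random variable $\tau$ with values in $\R_+^N\cup\{\infty\}$ is a
\emph{stopping point} if $\{\tau\le z\}\in\F_z$ for all $z\in\R^N_+$. A random
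variable $\tau$ of this kind, defined on an extension of the probability space,
is a \emph{randomized stopping point} if $\P(\tau\le z\mid B)$ is
$\F_z$-measurable for all $z$. The two classes are denoted by $\T\subset\Tr$. We
say that $\tau$ \emph{reaches} a set $K$ if
$\P\big(\tau\in(0,\infty)^N,\ B(\tau)\in K\big)>0$.
\end{definition}

Fixing the last coordinate of an $N+1$ parameter sheet at $1$ gives an $N$
parameter sheet. Hence a (randomized) stopping point $\tau$ with $N$ parameters
gives one with $N+1$ parameters, namely $(\tau,1)$.

Near a fixed point the sheet is known to resemble \emph{additive Brownian motion}
\[
X(z)=X_1(z_1)+\dots+X_N(z_N),
\]
where the $X_i$ are independent standard Brownian motions in $\R^d$. Stopping
points and randomized stopping points of $X$ are defined as above, using the
$\sigma$-algebras generated by $X_i(t)$, $t\le z_i$, $1\le i\le N$. The next
result says that it is enough to find a single move of $X$ which brings it closer
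to the target on average. We write $d_K(x)$ for the distance from $x$ to $K$.

\begin{proposition}\label{prop:contract}
Let $K$ be compact and nonempty. Suppose that there are $\beta\in(0,1]$,
$\kappa<1$ and $T<\infty$ with the following property: for every $x$ with
$0<d_K(x)\le1$ there is a randomized stopping point $\sigma_x$ of $X$, with
values in $[0,T]^N$, such that
\begin{equation}\label{eq:contract}
\E\Big[d_K\big(x+d_K(x)X(\sigma_x)\big)^\beta\Big]\le\kappa\,d_K(x)^\beta .
\end{equation}
Then some $\tau\in\Tr$ reaches $K$. If $K=\{y\}$, one can arrange that
$\tau\in[1,\infty)^N$ and $B(\tau)=y$ almost surely. If all the $\sigma_x$ are
ordinary stopping points, one can take $\tau\in\T$.
\end{proposition}

\dproof
\emph{Step 1: countably many rules.} Fix $\kappa<\kappa_1<\kappa_2<1$, and note
that $|d_K(x)^\beta-d_K(x')^\beta|\le|x-x'|^\beta$. Round each coordinate of
$\sigma_x$ up to a multiple of $T/n$. This gives a randomized stopping point with
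values in a finite set $\Gamma$. For large $n$, not depending on $x$, it
satisfies \eqref{eq:contract} with a constant smaller than $\kappa_1$. By
continuity, the same rule and the same scale $r=d_K(x)$ serve for all starting
points near $x$. So there is a countable Borel partition of $\{0<d_K\le1\}$, and
for each piece a number $r>0$ and a $\Gamma$-valued rule $\sigma$, such that on
that piece
\begin{equation}\label{eq:piece}
r\le2d_K(x),\qquad \E\big[d_K(x+rX(\sigma))^\beta\big]\le\kappa_1d_K(x)^\beta .
\end{equation}

\emph{Step 2: one move.} For a fixed $q\ge\one$ and $0<r\le2\vol q^{1/2}$, define
\[
q(z)_i=q_i\big(1+r^2z_i/\vol q\big),\qquad
X_i(t)=r^{-1}\big(B(q(te_i))-B(q)\big),
\]
where $e_i$ is the $i$th unit vector. The sets $R_{q(te_i)}\setminus R_q$ have
volume $r^2t$ and are disjoint for different $i$. Thus the $X_i$ are independent
standard Brownian motions, independent of $\F_q$, and $X_i(t)$ is
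$\F_{q(z)}$-measurable for $t\le z_i$. The remainder
$B(q(z))-B(q)-rX(z)$ is centered Gaussian and independent of $\F_q$. For
$z\in\Gamma$ its components have variance
\[
\vol{q(z)}-\vol q-r^2\textstyle\sum_iz_i\le Cr^4/\vol q .
\]
The \emph{move from $q$} goes to $q(\sigma)$, where $r$ and $\sigma$ belong to
the piece containing $B(q)$ and $\sigma$ is applied to these $X_i$, with fresh
randomization. Since $\Gamma$ is finite, \eqref{eq:piece} shows that there is
$\eps\in(0,1]$, not depending on $q$, such that
\begin{equation}\label{eq:move}
\E\big[d_K\big(B(q(\sigma))\big)^\beta\mid\F_q\big]\le\kappa_2\,d_K(B(q))^\beta
\quad\text{if }\ 0<d_K(B(q))\le\min\{1,\eps\vol q^{1/2}\}.
\end{equation}

\emph{Step 3: a run of moves.} Put $\tau_0=\one$, $b=\eps$ and
$\Delta_n=d_K(B(\tau_n))$. If $0<\Delta_n\le b$, obtain $\tau_{n+1}$ by the move
from $\tau_n$. Otherwise put $\tau_{n+1}=\tau_n$. Each $\tau_n$ has countably many
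values, and
\[
\P(\tau_0=q^0,\dots,\tau_n=q^n\mid B)\quad\text{is $\F_{q^n}$-measurable.}
\]
We may therefore apply \eqref{eq:move} to each history separately. It shows that
$\Delta_n^\beta$ is a supermartingale for the filtration generated by the pairs
$(\tau_n,B(\tau_n))$, and that
\[
(1-\kappa_2)\sum_n\E\big[\Delta_n^\beta;\ \Delta_n\le b\big]
\le\E[\Delta_0^\beta]<\infty .
\]
Say that the run fails if $\Delta_n>b$ for some $n$. By the maximal inequality,
this has probability at most $\E[\min\{1,(\Delta_0/b)^\beta\}]<1$. If the run
does not fail, then $\sum_n\Delta_n^2<\infty$ almost surely. A move multiplies
each coordinate by at most $1+4T\Delta_n^2$, so $\tau_n$ increases to a finite
limit $\tau$, and $B(\tau)\in K$. On failure put $\tau=\infty$. Up to a null set,
$\{\tau\le z\}$ is the decreasing intersection of the events
$\{\tau_n\le z,\ \Delta_n\le b\}$. Hence $\tau\in\Tr$.

\emph{Step 4: points.} If $K=\{y\}$, then \eqref{eq:contract} extends to all
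$x\ne y$ by scaling, and the restriction $d_K\le1$ disappears from Steps 1 and 2.
A run can then be started at any $q\ge\one$, with threshold
$b=\eps\vol q^{1/2}$. At $q=\one$, and again whenever a run fails at a point $q$,
multiply $q_1$ by the least integer $k\ge2$ with $k\vol q\ge|B(q)-y|^2$, and
start a run from the resulting point $q'$. The increment $B(q')-B(q)$ is
independent of $\F_q$ for each $k$, with variance between $\vol{q'}/2$ and
$\vol{q'}$. So $|B(q')-y|\le\frac12\eps\vol{q'}^{1/2}$ with conditional
probability at least some $c>0$, and each run succeeds with conditional
probability at least $c(1-2^{-\beta})$. Almost surely some run succeeds. Let
$\tau$ be its limit. Then $\tau\le z$ if and only if all the points visited are
$\le z$, so again $\tau\in\Tr$.

If the $\sigma_x$ are ordinary stopping points, no randomization has been used,
and $\tau\in\T$.
\fproof

\begin{remark}\label{rem:random}
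Step 4 uses $y$ only through the differences $B(q)-y$ with $q\ge\one$. It
therefore works equally well for an $\F_{\one}$-measurable random target.
\end{remark}

\section{The first stopping problem: A point in the plane}\label{sec:plane}

In this section $d=2$, and no randomization is allowed.

\begin{problem}\label{prob:plane}
Given $y\in\R^2\setminus\{0\}$, find a finite stopping point $\tau\in\T$ such
that $B(\tau)=y$ almost surely.
\end{problem}

\begin{theorem}\label{thm:plane}
Problem~\ref{prob:plane} has a solution if $N\geq3$. If $N\le2$, no stopping
point reaches $y$.
\end{theorem}

We shall find a stopping point of three Brownian motions for which the
submartingale $\log|w-X(z)|$ loses in mean. We first collect some facts about a
single planar Brownian motion $W$, started at $0$, among small discs.

Let $\Lambda=\Z^2\setminus\{0\}$, let $\eps>0$ be small, and put
$L=\log(1/\eps)$. For $r\in\{\eps,2\eps,4\eps\}$ let $T^r$ be the first time at
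which $W$ is within distance $r$ of $\Lambda$. Put $Z^r=W(T^r)$, let $\xi^r$ be
the point of $\Lambda$ nearest to $Z^r$, and define
\[
D^r(x)=\E\log|x-Z^r|-\log|x|,\qquad x\neq0 .
\]

\begin{lemma}\label{lem:discs}
The following hold for small $\eps$, with absolute constants.
\begin{itemize}
\item[(i)] $\E[T^r]\ge cL$ and $\P(T^r>t)\le2e^{-ct/L}$.
\item[(ii)] $D^r(x)=0$ if $d_\Lambda(x)<r$, and $D^r(x)=L+O(\log L)$ if
$\eps\le|x|\le6\eps$.
\item[(iii)] The laws of $\xi^\eps,\xi^{2\eps},\xi^{4\eps}$ differ by $O(1/L)$ in
total variation, and their atoms are $O(L^{-1}\log L)$.
\item[(iv)] If $\xi,\xi'$ are independent copies of $\xi^\eps$, there is a finite
set $U\subset\Lambda$ with
\[
\P(\xi+\xi'\in U)-2\,\P(\xi\in U)\ge c .
\]
\end{itemize}
\end{lemma}

\dproof
(i) The Green function $u$ of the torus $\R^2/\Z^2$ satisfies $\frac12\Delta u=1$
off $\Z^2$, and $u(x)=-\pi^{-1}\log d_{\Z^2}(x)+O(1)$. By Dynkin's formula, the
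mean time to reach the $r$-neighbourhood of $\Z^2$ from a point $x$ outside it is
$\pi^{-1}\log(d_{\Z^2}(x)/r)+O(1)$. Applying this at the first time when
$|W|=1/2$ gives the lower bound. Applying it, after scaling, to
$(1,0)+2\Z^2\subset\Lambda$ shows that the mean of $T^r$ is at most $CL$ from
every starting point. The tail bound follows from the Markov property. We note
that, by the Burkholder--Davis--Gundy inequality,
\begin{equation}\label{eq:moments}
\E\big[\textstyle\sup_{t\le T^r}|W(t)|^8\big]\le CL^4,\qquad
\E\log(1+|Z^r|)=O(\log L).
\end{equation}

(ii) If $d_\Lambda(x)<r$, then up to time $T^r$ the local martingale
$\log|x-W(t)|$ is bounded below by a constant and above by an integrable
variable. So $D^r(x)=0$. If $\eps\le|x|\le6\eps$, then
$\frac12\le|x-Z^r|\le1+|Z^r|$, and we use \eqref{eq:moments}.

(iii) From distance $4\eps$ of a lattice point, $W$ reaches distance $1/2$ before
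distance $\eps$ with probability $\log4/\log(1/(2\eps))$. Unless this happens,
$\xi^\eps=\xi^{2\eps}=\xi^{4\eps}$. Next, for $v\in\Lambda$, part (ii) gives
\[
\log|v|=\E\log|v-Z^r|\le\P(\xi^r=v)\log r+\log|v|+\E\log(1+|Z^r|),
\]
which bounds the atom at $v$.

(iv) Let $\zeta,\zeta'$ be the first coordinates of $\xi,\xi'$. They are
symmetric, and by (i) and \eqref{eq:moments} we have $\E[\zeta^2]\ge cL$ and
$\E[\zeta^8]\le CL^4$. Put $q(w)=\P(\xi+\xi'=w)-2\P(\xi=w)$. Then
\[
\sum_{w\in\Lambda}w_1^4\,q(w)=\E[(\zeta+\zeta')^4]-2\E[\zeta^4]
=6\big(\E[\zeta^2]\big)^2\ge cL^2 .
\]
Also $\sum_{w}w_1^8\,q(w)^+\le\E[(\zeta+\zeta')^8]\le CL^4$. The Cauchy--Schwarz
inequality gives $\sum_{w\in\Lambda}q(w)^+\ge c$. Take for $U$ a sufficiently
large finite subset of $\{w\in\Lambda:q(w)>0\}$.
\fproof

\subsection*{Solution of the first problem}

\noindent Proof of Theorem~\ref{thm:plane}.\quad
The statement for $N\le2$ follows from \cite{W}, and is also a case of
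Theorem~\ref{thm:main}(i) below. For the construction we may take $N=3$.

Let $T_i,Z_i,\xi_i,D_i$ be the objects defined above for the motion $X_i$ and the
radius $r_i$, where $(r_1,r_2,r_3)=(\eps,2\eps,4\eps)$. Indices are taken modulo
$3$, and $\succ$ is the strict lexicographic order on $\Z^2$. For $w\in\Lambda$
put
\[
A_i=\{\xi_i+\xi_{i+1}=w,\ \ \xi_i\succ\xi_{i+1}\},\qquad i=1,2,3 .
\]
These events are disjoint, since on $A_i\cap A_{i+1}$ we would have both
$\xi_i=\xi_{i+2}$ and $\xi_i\succ\xi_{i+1}\succ\xi_{i+2}$. Define
\[
\sigma^w=
\begin{cases}
(T_1,T_2,0)&\text{on }A_1,\\
(0,T_2,T_3)&\text{on }A_2,\\
(T_1,0,T_3)&\text{on }A_3,\\
(T_1,T_2,T_3)&\text{otherwise.}
\end{cases}
\]
This cyclic pattern is modelled on the discrete examples in \cite{KrS,MV}. It
defines a stopping point, because
\[
\{\sigma^w\le z\}=\{(T_1,T_2,T_3)\le z\}\cup
\bigcup_i\big(A_i\cap\{T_i\le z_i,\ T_{i+1}\le z_{i+1}\}\big).
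\]
Let $H(w)=\E\log|w-X(\sigma^w)|-\log|w|$. Adding $Z_1,Z_2,Z_3$ in turn, and then
removing the independent term $Z_{i+2}$ on $A_i$, we obtain
\begin{equation}\label{eq:drift}
\begin{split}
H(w)={}&D_1(w)+\E[D_2(w-Z_1)]+\E[D_3(w-Z_1-Z_2)]\\
&-\sum_i\E\big[D_{i+2}(w-Z_i-Z_{i+1});\,A_i\big].
\end{split}
\end{equation}
The errors $Z_i-\xi_i$ have lengths $\eps,2\eps,4\eps$, so every nonempty sum of
distinct errors has length between $\eps$ and $7\eps$. In particular all the
logarithms above are bounded below, and they are integrable. A sum of two errors
has length at most $6\eps$. Moreover the first error is shorter than $r_2$, and
the sum of the first two is shorter than $r_3$.

Lemma~\ref{lem:discs}(ii) now evaluates each term of \eqref{eq:drift}. We have
$D_1(w)=0$. The variable $D_2(w-Z_1)$ vanishes unless $\xi_1=w$, and
$D_3(w-Z_1-Z_2)$ vanishes unless $\xi_1+\xi_2=w$. On these two events, and on
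each $A_i$, the corresponding variable equals $L+O(\log L)$. Summing over the set
$U$ of Lemma~\ref{lem:discs}(iv),
\begin{align*}
\frac1L\sum_{w\in U}H(w)={}&\P(\xi_1\in U)+\P(\xi_1+\xi_2\in U)\\
&-\sum_i\P(\xi_i+\xi_{i+1}\in U,\ \xi_i\succ\xi_{i+1})+O\Big(\frac{\log L}L\Big).
\end{align*}
By Lemma~\ref{lem:discs}(iii) and symmetry, each of the last three probabilities
is $\frac12\P(\xi+\xi'\in U)+O(L^{-1}\log L)$. Hence
\[
\frac1L\sum_{w\in U}H(w)=\P(\xi\in U)-\frac12\P(\xi+\xi'\in U)
+O\Big(\frac{\log L}L\Big),
\]
which is negative for small $\eps$. Fix $\eps$ and $w$ with $H(w)<0$.

Since $(t^\beta-1)/\beta$ decreases to $\log t$ as $\beta\downarrow0$, there is
$\beta\in(0,1]$ with
\[
\E\big[|w-X(\sigma^w)|^\beta\big]<|w|^\beta .
\]
Replace $\sigma^w$ by $(M,M,M)$ on the event $\sigma^w\notin[0,M]^3$. The result
is a bounded stopping point. By Lemma~\ref{lem:discs}(i) and the Cauchy--Schwarz
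inequality, it still satisfies the strict inequality when $M$ is large. Brownian
scaling and rotation invariance turn this into \eqref{eq:contract} for $K=\{y\}$,
with ordinary stopping points. Proposition~\ref{prop:contract} completes the
proof.
\fproof

\section{The second stopping problem: General sets and dimensions}\label{sec:main}

We return to arbitrary $N$ and $d$. The main result of the paper is the
following.

\begin{theorem}\label{thm:main}
Let $m=\lceil N/2\rceil$.
\begin{itemize}
\item[(i)] Let $d\ge2m$ and $M>1$. There is $C=C(N,d,M)$ such that for all
$\tau\in\Tr$ and $y\in\R^d$,
\[
\E\big[\phi_{d-2m}(y-B(\tau));\ \tau\in[1/M,M]^N\big]\le C .
\]
Hence no $\tau\in\Tr$, and in particular no $\tau\in\T$, reaches a Borel set of
zero $(d-2m)$-capacity.
\item[(ii)] An $s$-regular set is reached by some $\tau\in\Tr$ if and only if
$s>d-2m$.
\item[(iii)] Let $y\in\R^d$. If $d<2m$, there is $\tau\in\Tr$ with
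$\tau\in[1,\infty)^N$ and $B(\tau)=y$ almost surely. If $d\ge2m$, no
$\tau\in\Tr$ reaches $y$.
\end{itemize}
\end{theorem}

We prove the obstruction first, then the estimate on Brownian paths, and finally
combine that estimate with Proposition~\ref{prop:contract}.

\subsection{Folding two parameters into one}

The following inequality takes the place of optional sampling. Its proof is a
continuous form of the colouring of an interval graph. Graph colouring was
connected with randomized stopping points by Dalang, Trotter and de Werra
\cite{DTW}.

\begin{proposition}\label{prop:fold}
Let $N=2m$ and $u\in(0,\infty)^m$. Put $\vol u=u_1\cdots u_m$ and
\[
D_u=\{z\in\R_+^N:\ z_{2k-1}z_{2k}<u_k\ \text{ for }k=1,\dots,m\}.
\]
Then for every $\tau\in\Tr$ and $y\in\R^d$,
\begin{equation}\label{eq:fold}
\E\big[p_{\vol u-\vol\tau}(y-B(\tau));\ \tau\in D_u\big]\le p_{\vol u}(y).
\end{equation}
\end{proposition}

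\dproof
In the region $\{(s,t)\in(0,\infty)^2:st<u_k\}$ use the coordinates $v=st$ and
$\theta=\log s$, in which area is $dv\,d\theta$. A rectangle $R_{(s_0,t_0)}$ with
$s_0t_0=u_k$ becomes
\[
\{(v,\theta):\ 0<v<u_k,\ \ \log s_0-\log(u_k/v)\le\theta\le\log s_0\}.
\]
Reduce $\theta$ modulo $\log(u_k/v)$. Up to null sets, this one map takes every
such rectangle bijectively, and preserving area, onto the same set $S_k$ of area
$u_k$. The product of these $m$ maps is a map $\pi$ from $D_u$ to
$S=\prod_kS_k$. On every $R_z$ with $z\in D_u$ it is injective and preserves
volume, up to null sets.

Let $\Xi$ be an $\R^d$-valued white noise on $S$, independent of $B$. For $0<r<1$
put
\[
Y=\Xi(S),\qquad B^r(z)=r\,\Xi(\pi(R_z))+\sqrt{1-r^2}\,B(z),\quad z\in D_u .
\]
For each fixed $z\in D_u$, the restriction of $B^r$ to $R_z$ is a Brownian sheet.
For $z'\le z$, both $Y$ and $rB^r(z)$ have covariance $r\vol{z'}$ with $B^r(z')$,
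component by component. So $Y-rB^r(z)$ is independent of this restriction, and
its components have variance $\vol u-r^2\vol z$.

Suppose first that $\tau$ takes values in $\Gamma\cup\{\infty\}$, where
$\Gamma=\{\eta,2\eta,\dots,n\eta\}^N$, and put $\Gamma_u=\Gamma\cap D_u$. The
vector $B|_{\Gamma_u}$ is an invertible linear function of the independent
increments of $B$ over the grid cells with upper corner in $\Gamma_u$. For
$z\in\Gamma_u$ the variable $\P(\tau=z\mid B)$ is $\F_z$-measurable, and the
increments over the cells outside $R_z$ are independent of $\F_z$. Therefore
\[
\P\big(\tau=z\mid B|_{\Gamma_u}\big)=\alpha_z(B),
\]
where $\alpha_z\ge0$ is a Borel function of the values at the grid points
$z'\le z$ only. Since $B|_{\Gamma_u}$ has a positive density,
$\sum_{z\in\Gamma_u}\alpha_z\le1$ Lebesgue almost everywhere. Since
$B^r|_{\Gamma_u}$ has a density, $\sum_{z}\alpha_z(B^r)\le1$ almost surely. For
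$t>0$ it follows that
\begin{align*}
p_{t+\vol u}(y)=\E[p_t(y-Y)]
&\ge\sum_{z\in\Gamma_u}\E\big[\alpha_z(B^r)\,p_t(y-Y)\big]\\
&=\sum_{z\in\Gamma_u}\E\big[\alpha_z(B)\,p_{t+\vol u-r^2\vol z}(y-rB(z))\big].
\end{align*}
Letting $r\uparrow1$ and $t\downarrow0$ gives \eqref{eq:fold}.

For general $\tau$, let $\tau^\Gamma$ be the least point of $\Gamma$ that is
$\geq\tau$, or $\infty$ if there is none. Then $\tau^\Gamma\in\Tr$. Let
$\eta\to0$ and $n\eta\to\infty$. As $D_u$ is open in $\R_+^N$ and $B$ is
continuous, Fatou's lemma gives the result.
\fproof

\subsection{Sums of dependent Brownian paths}

The natural way to stop in a set is to sample a point from the local time that
the field spends there. This local time is adapted. The difficulty is that its
total mass must be bounded by a constant, while a point $z$ sees only the part of
that mass which lies in $R_z$. For additive Brownian motion we resolve this by
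bounding the total mass through a condition on each path \emph{separately}.

\begin{theorem}\label{thm:paths}
Let $N\ge2$, $0<a<\lceil N/2\rceil$ and $0<\eta<1$. There is $C=C(N,d,a,\eta)$
with the following property. Let $\nu$ be a $\Z^d$-periodic measure on $\R^d$
such that
\begin{equation}\label{eq:frostman}
\|P_t\nu\|_\infty\le t^{-a}\qquad(0<t\le1).
\end{equation}
Then there is a set $\G\subset C([0,1];\R^d)$ of Wiener measure at least
$1-\eta$ such that
\[
\int_{[0,1]^N}P_h\nu\big(y+x_1(z_1)+\dots+x_N(z_N)\big)\,dz\le C
\]
for \emph{all} $x_1,\dots,x_N\in\G$, all $y\in\R^d$ and all $h>0$.
\end{theorem}

\begin{remark}
Take for $\nu$ a multiple of the counting measure of $\Z^d$, and $a=d/2$. If
$N\geq2$ and $d<2\lceil N/2\rceil$, we find that for Brownian motions
$W_1,\dots,W_N$ with an arbitrary joint law, the occupation measure of
$\sum_iW_i(z_i)$ over $[0,1]^N$ has a bounded density almost surely.
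\end{remark}

In the proof we replace all paths but one by sparse random samples and cap the
resulting sum. So few functions arise in this way that the remaining path is
typical for all of them at once. The combination of sampling and capping is
borrowed from the transference method of Conlon and Gowers \cite{CG}.

Fix $\gamma>0$ with $7N\gamma<\min\{1,\lceil N/2\rceil-a\}$. We use the scales
$h_j=h_0^{(1-\gamma)^{-j}}$, $j\ge0$, where $h_0$ is sufficiently small in terms
of $N,d,a,\eta$. For $h=h_j$ with $j\ge1$ we write
\[
h'=h_{j-1}=h^{1-\gamma},\qquad\ell=h'-h,\qquad\delta=h^\gamma,\qquad
\lambda=h^{6\gamma-1},\qquad f=P_h\nu .
\]
Thus $P_\ell f=P_{h'}\nu$. In the next three lemmas the constants depend only on
$N,d,a$.

A \emph{test function of size $n$} at scale $h$ is a function
\[
G(x)=\min\Big\{1,\ b\sum_{\xi_2\in U_2}\cdots\sum_{\xi_k\in U_k}
f(x+y+\xi_2+\dots+\xi_k)\Big\},
\]
where $1\le k\le N$, $0\le b\le1/h$, $y\in\R^d$, and $U_2,\dots,U_k$ are finite
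lists of points of $\R^d$ with total length $n$. For $k=1$ this means
$G(x)=\min\{1,bf(x+y)\}$ and $n=0$. We call a continuous path $x$
\emph{$h$-typical} if, for all $n$ and all test functions $G$ of size $n$,
\begin{equation}\label{eq:typical}
\int_0^1G(x(t))\,dt\le(1+\delta)\int_0^1P_\ell G(x(t))\,dt+(n+1)h^{1-3\gamma}.
\end{equation}

\begin{lemma}\label{lem:typical}
For small $h$, a Brownian path $W$ is $h$-typical with probability at least
$1-h$.
\end{lemma}

\dproof
Fix $G$. Since $e^{\delta G}\le1+\delta(1+\delta)G$, the Markov property shows
that for $0\le t_0<\ell$ the sum
\[
S(t_0)=\delta\sum_{j\ge1:\ t_0+j\ell\le1}
\Big(G\big(W(t_0+j\ell)\big)-(1+\delta)P_\ell G\big(W(t_0+(j-1)\ell)\big)\Big)
\]
satisfies $\E[e^{S(t_0)}]\le1$. By Jensen's inequality the same bound holds for
the average of $S(t_0)$ over $t_0$. Hence, outside an event of probability
$e^{-r}$,
\begin{equation}\label{eq:onetest}
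\int_0^1G(W(t))\,dt\le(1+\delta)\int_0^1P_\ell G(W(t))\,dt+\ell+\ell r/\delta .
\end{equation}

Inequality \eqref{eq:typical} is trivial if $n\ge1/h$, so let $n<1/h$. By
\eqref{eq:frostman}, $\|f\|_\infty\le h^{-a}$ and
$\|\nabla f\|_\infty\le Ch^{-a-1/2}$. By periodicity we may take $y$ and the
points of the lists in $[0,1]^d$. The sum in $G$ has at most $h^{-N}$ terms. So
rounding $b$, $y$ and these points to a grid whose mesh is a suitable fixed power
of $h$ changes $G$ by at most $h$ in the supremum norm. The rounded test
functions of size $n$ number at most $h^{-C_1(n+1)}$, for a constant $C_1$. Apply
\eqref{eq:onetest} to each of them with $r=(C_1+2)(n+1)\log(1/h)$. The total
exceptional probability is at most $\sum_{n\ge0}h^{2(n+1)}\le h$. The total error
is $3h+\ell+\ell r/\delta$, which is at most $(n+1)h^{1-3\gamma}$ for small $h$.
\fproof

Let $\G$ be the closed set of paths that are $h_j$-typical for every $j\ge1$. Its
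Wiener measure is at least $1-\sum_{j\ge1}h_j\ge1-\eta$. From now on the paths
are fixed members of $\G$, and no relation between them is assumed.

For $1\le k\le N$ and $v>0$ define
\[
\Psi_k(h,v)=\sup\int_{V_1\times\dots\times V_k}
P_h\nu\big(y+x_1(z_1)+\dots+x_k(z_k)\big)\,dz .
\]
The supremum is over $y\in\R^d$, paths $x_i\in\G$, and Borel sets
$V_i\subset[0,1]$ of which at least one has measure $|V_i|\le v$. Clearly
\begin{equation}\label{eq:trivial}
\Psi_k(h,v)\le v\,h^{-a}.
\end{equation}
Put $\Phi_k(h)=\Psi_k(h,1)$ and $\Phi_0(h)=h^{-a}$. Our aim is to bound $\Phi_N$.
The error terms will be
\[
\Er_k(h)=h+\lambda^{-1}\Phi_{k-1}(h)+\sum_{i=1}^{k-1}\lambda^{-i}\,\Phi_{k-1-i}(h).
\]

\begin{lemma}\label{lem:sample}
Let $1\le k\le N$, $x_1,\dots,x_k\in\G$ and $y\in\R^d$. Let
$V_2,\dots,V_k\subset[0,1]$ all have measure at most $v$, and put
\[
F(x)=\int_{V_2\times\dots\times V_k}
f\big(x+y+x_2(z_2)+\dots+x_k(z_k)\big)\,dz_2\cdots dz_k .
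\]
Then for every $\theta>0$,
\[
\int_{\{t:\,F(x_1(t))\le\theta\}}F(x_1(t))\,dt
\le(1+4\delta)\int_0^1P_\ell F(x_1(t))\,dt+C\theta vh^{2\gamma}+C\Er_k(h).
\]
\end{lemma}

\dproof
Since $F\le\Phi_{k-1}(h)$, we may assume that $\theta\le\Phi_{k-1}(h)$. The left
side is at most $\theta$, so we may also assume that $\theta\ge h$.

On $[0,1]\times V_2\times\dots\times V_k$ let $w(z)=f(y+\sum_{i=1}^kx_i(z_i))$.
For $J\subset\{2,\dots,k\}$ let $w_J(z_1,z_J)$ be the integral of $w$ over the
coordinates outside $\{1\}\cup J$. Then $w_\emptyset(z_1)=F(x_1(z_1))$ and
$w_J\le\Phi_{k-1-|J|}(h)$. Call $z$ \emph{good} if
\[
w_J(z_1,z_J)\le\lambda^{|J|}\theta\qquad\text{for all }J .
\]
If $w_\emptyset(z_1)\le\theta$ and $J\ne\emptyset$, then by Markov's inequality
the $z_J$ violating this bound form a set of measure at most $\lambda^{-|J|}$.
They contribute at most $\lambda^{-|J|}\Phi_{k-1-|J|}(h)$ to $w_\emptyset(z_1)$.
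So the left side of the lemma is at most
$\int_{\rm good}w\,dz+2^N\Er_k(h)$.

Let $\Pi_2,\dots,\Pi_k$ be independent Poisson processes of intensity $\lambda$
on $V_2,\dots,V_k$, and put
\[
\widehat F(x)=\lambda^{1-k}\sum_{t_2\in\Pi_2}\cdots\sum_{t_k\in\Pi_k}
f\big(x+y+x_2(t_2)+\dots+x_k(t_k)\big),\qquad\Theta=2^N\theta/\delta .
\]
Then $\E[\widehat F]=F$. Let $\widehat F^z$ be the same sum formed with the
processes $\Pi_i\cup\{z_i\}$. If $z$ is good, then
\[
\E\big[\widehat F^z(x_1(z_1))\big]=\sum_J\lambda^{-|J|}w_J(z_1,z_J)\le2^N\theta,
\]
and hence $\P(\widehat F^z(x_1(z_1))\le\Theta)\ge1-\delta$. We now apply to each
$\Pi_i$ the Mecke formula
$\E\sum_{t\in\Pi}H(t,\Pi)=\lambda\int\E[H(t,\Pi\cup\{t\})]\,dt$
\cite[Chapter~4]{LP}. It gives
\begin{align*}
\E\int_0^1\min\{\widehat F(x_1(t)),\Theta\}\,dt
&\ge\int w(z)\,\P\big(\widehat F^z(x_1(z_1))\le\Theta\big)\,dz\\
&\ge(1-\delta)\int_{\rm good}w\,dz .
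\end{align*}
For every outcome of the sampling, $\min\{1,\widehat F/\Theta\}$ is a test
function, and its mean size is at most $N\lambda v$. Applying \eqref{eq:typical}
to the path $x_1$ and then averaging, we get
\[
(1-\delta)\int_{\rm good}w\,dz\le(1+\delta)\int_0^1P_\ell F(x_1(t))\,dt
+\Theta(N\lambda v+1)h^{1-3\gamma}.
\]
The last term equals $2^N\theta h^{2\gamma}(Nv+\lambda^{-1})$, and
$\theta\lambda^{-1}\le\Er_k(h)$. Since $\delta\le\frac12$, the lemma follows.
\fproof

We are free to choose which path plays the part of $x_1$. In the next lemma we
make this choice separately for each $z$, taking the coordinate with the smallest
marginal density.

\begin{lemma}\label{lem:recursion}
Let $1\le k\le N$ and $v>0$, and suppose that $k\ge2$ or $v\ge1$. Then
\[
\Psi_k(h,v)\le C\log(1/h)\,\big(\Psi_k(h',8v)+\Er_k(h)\big).
\]
\end{lemma}

\dproof
Consider one of the integrals defining $\Psi_k(h,v)$, say with $|V_1|\le v$. Call
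its integrand $w$ and its value $I$. We may assume that $I\ge h$. Let $g_i(z_i)$
be the integral of $w$ over the coordinates other than $z_i$, so that
$\int_{V_i}g_i=I$ and $g_i\le h^{-a}$. Discard all $z$ with $g_1(z_1)<I/(4v)$,
and all $z$ with $g_i(z_i)<I/(4k)$ for some $i$. This removes at most $I/2$ from
the integral.

Classify each remaining $z$ by the first index $i$ that minimizes $g_i(z_i)$, and
by the power of two $\theta$ with $\theta/2<g_i(z_i)\le\theta$. As
$h/(4k)\le\theta\le2h^{-a}$, there are at most $C\log(1/h)$ classes. In the class
$(i,\theta)$, each coordinate $z_l$ with $l\ne i$ lies in
\[
V_l'=\{t\in V_l:\ g_l(t)>\theta/2\},\qquad|V_l'|\le2I/\theta .
\]
Form $F$ from these sets, with $x_i$ in the role of $x_1$. On the class we have
$F(x_i(z_i))\le g_i(z_i)\le\theta$. By Lemma~\ref{lem:sample}, the integral of $w$
over the class is at most
\[
3\int_0^1P_\ell F(x_i(t))\,dt+CIh^{2\gamma}+C\Er_k(h).
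\]
The first integral is that of $P_{h'}\nu(y+\sum_lx_l(z_l))$ over the product of
$[0,1]$ and the sets $V_l'$. If $i\ne1$, then $|V_1'|\le v$. If $i=1$ and the
class is not empty, then $\theta\ge I/(4v)$, so $|V_l'|\le8v$ for all $l\neq1$.
In both cases the integral is at most $\Psi_k(h',8v)$, and this is also true if
$k=1$ and $v\ge1$. Summing over the classes,
\[
I/2\le C\log(1/h)\big(\Psi_k(h',8v)+Ih^{2\gamma}+\Er_k(h)\big).
\]
Since $h\le h_0$ is small, the middle term is absorbed by the left side.
\fproof

\noindent Proof of Theorem~\ref{thm:paths}.\quad
The number $h_0$ is now fixed, and constants may depend on it.

\emph{Step 1: polynomial bounds.} Put $a_k=(a-\lceil k/2\rceil)^+$ and
$b_k=\min\{1,\lceil k/2\rceil-a\}$, so that $b_k\ge-a_k$. We show by induction on
$k\le N$ that, along the scales $h_j$,
\begin{equation}\label{eq:poly}
\Phi_k(h)\le Ch^{-a_k-7k\gamma}\quad(k\ge0),\qquad
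\Er_k(h)\le Ch^{\,b_k-(7k-1)\gamma}\quad(k\ge1).
\end{equation}
The case $k=0$ holds by definition. For $1\le i\le k-1$ we have
\[
i+\Big\lceil\frac{k-1-i}2\Big\rceil=\Big\lceil\frac{k-1+i}2\Big\rceil
\ge\Big\lceil\frac k2\Big\rceil ,
\]
and hence $i-a_{k-1-i}\ge b_k$. Likewise $1-a_{k-1}\ge b_k$. Inserting the bounds
for $\Phi_0,\dots,\Phi_{k-1}$ and $\lambda^{-1}=h^{1-6\gamma}$ in the definition
of $\Er_k$ gives the second bound in \eqref{eq:poly}. Now let
$\omega=a_k+7k\gamma$ and $u_j=h_j^\omega\,\Phi_k(h_j)$.
Lemma~\ref{lem:recursion} with $v=1$ gives
\[
u_j\le C\log(1/h_j)\big(h_j^{\gamma\omega}u_{j-1}+h_j^\gamma\big).
\]
As $u_0\le h_0^{\omega-a}$, the sequence $u_j$ is bounded, which is the first
bound in \eqref{eq:poly}. By the choice of $\gamma$, we obtain in particular
\[
\Er_N(h)\le Ch^\gamma .
\]

\emph{Step 2: small sets of times.} Choose an integer $n$ with
$a(1-\gamma)^n\le\gamma/2$. For $h=h_j$ with $j\ge n$, apply
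Lemma~\ref{lem:recursion} $n$ times, starting with $k=N$ and $v=h^\gamma$. Then
use \eqref{eq:trivial} at the scale $h_{j-n}=h^{(1-\gamma)^n}$. We obtain
\[
\Psi_N(h,h^\gamma)\le C\big(\log(1/h)\big)^n
\big(h^{\gamma/2}+h^{\gamma(1-\gamma)^n}\big)\le Ch^{c}.
\]
After enlarging $C$, the last bound holds for all $j$.

\emph{Step 3: a uniform bound.} Use Lemma~\ref{lem:sample} with $k=N$, all
$V_i=[0,1]$ and $\theta=Ih^{-\gamma}$, where $I=\int_0^1F(x_1(t))\,dt$ may be
assumed positive. The times $t$ with $F(x_1(t))>\theta$ form a set of measure at
most $h^\gamma$. Therefore
\[
I\le\Psi_N(h,h^\gamma)+(1+4h^\gamma)\Phi_N(h')+CIh^\gamma+C\Er_N(h),
\]
where $C$ is the constant of Lemma~\ref{lem:sample} and does not depend on $h_0$.
Absorbing the third term and taking the supremum, we find
\[
\Phi_N(h_j)\le(1+Ch_j^\gamma)\big(\Phi_N(h_{j-1})+Ch_j^{c}\big).
\]
Every positive power of $h_j$ is summable, so $\sup_j\Phi_N(h_j)\le C$. Finally,
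for arbitrary $h>0$ choose $h_j<h$. Then $P_h\nu$ is an average of translates of
$P_{h_j}\nu$, and the same bound holds for $h$.
\fproof

\subsection{Completing the proof of Theorem \ref{thm:main}}

\noindent\emph{Part (i).} Adding a coordinate equal to $1$ if necessary, we may
take $N=2m$. Integrate \eqref{eq:fold} over $u\in[M^{-2},M^2+1]^m$. The right side
gives at most a constant. On the left, when $\tau\in[1/M,M]^N$, keep only the
values
\[
u_k=\tau_{2k-1}\tau_{2k}+t_k,\qquad t_k>0,\qquad t:=t_1+\dots+t_m<1 .
\]
For these, $bt\le\vol u-\vol\tau\le t/b$ with $b=b(M,m)\in(0,1]$, and so
$p_{\vol u-\vol\tau}\ge b^d\,p_{bt}$. Hence
\[
\E\Big[\int_0^1t^{m-1}p_{bt}(y-B(\tau))\,dt;\ \tau\in[1/M,M]^N\Big]\le C .
\]
For $|x|\le1$ we have $\int_0^1t^{m-1}p_{bt}(x)\,dt\ge c\,\phi_{d-2m}(x)$, and for
$|x|>1$ we have $\phi_{d-2m}(x)\le1$. This proves the inequality in (i). The law
of $B(\tau)$ on $\{\tau\in[1/M,M]^N\}$ therefore has finite energy, and so does
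its restriction to any Borel set. It cannot charge a set of zero capacity. Now
let $M\to\infty$.

\medskip
\noindent\emph{Parts (ii) and (iii).} The negative statements follow from (i) and
Section~\ref{sec:classical}. If $N\le2$, the positive statements are classical:
stop the Brownian motion $B(t)$, or $B(t,1)$, at its first visit to the set after
$t=1$. So let $N\ge3$, and let $K$ be $s$-regular with $s>d-2m$. A point is the
case $s=0$. By Proposition~\ref{prop:contract} it suffices to verify
\eqref{eq:contract}. Fix $a$ with $(d-s)/2<a<m$. None of the constants below
depends on $x$ or $h$.

Let $r=d_K(x)\in(0,1]$, let $x_0$ be a point of $K$ nearest to $x$, and put
$K'=(K-x)/r$. Restrict the measure $\mu$ of $K$ to the ball of radius $r$ about
$x_0$, transport it to $K'$ and normalize. We obtain a probability measure $\nu$
on $K'\cap\{|w|\le2\}$ which gives mass at most $Ct^{s/2}$ to each cube of side
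$\sqrt t\le1$. The sum of its $\Z^d$-translates has the same property. Summing the
heat kernel over such cubes, we see that a fixed multiple of this periodic measure
satisfies \eqref{eq:frostman}.

For $0<h\le1$ put $J=\int_{[0,1]^N}P_h\nu(X(z))\,dz$. Then
\[
\E[J]=\int_{[0,1]^N}P_{h+z_1+\dots+z_N}\nu(0)\,dz\ge c_1>0 .
\]
Since $a<m\le N-1$, we also have for every $i$
\[
\E[J\mid X_i]\le C\int_{[0,1]^{N-1}}(t_1+\dots+t_{N-1})^{-a}\,dt=:C_1<\infty .
\]
Apply Theorem~\ref{thm:paths} and the inner regularity of Wiener measure. We get
a constant $C_0$ and a nonempty \emph{compact} set $\G$ of paths starting at $0$,
whose complement has Wiener measure at most $c_1/(2NC_1)$, such that
\begin{equation}\label{eq:sure}
\int_{[0,1]^N}P_h\nu\big(x_1(z_1)+\dots+x_N(z_N)\big)\,dz\le C_0
\qquad(x_1,\dots,x_N\in\G).
\end{equation}

Let $\chi_i(t)=1$ if $X_i$ agrees on $[0,t]$ with some member of $\G$, and let
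$\chi_i(t)=0$ otherwise. By compactness, this is a closed condition on the pair
$(t,X_i)$. It involves only the path up to time $t$. The set $\{t:\chi_i(t)=1\}$
is a closed interval on which $X_i$ agrees with a single member of $\G$. Hence,
by \eqref{eq:sure}, the adapted random measure
\[
A(dz)=C_0^{-1}P_h\nu(X(z))\prod_{i=1}^N\chi_i(z_i)\,dz\qquad\text{on }[0,1]^N
\]
\emph{always} has total mass at most $1$. Place the missing mass at $\one$ and,
given $X$, draw $\sigma$ from the resulting probability measure. Then $\sigma$ is
a randomized stopping point of $X$.

If all the $X_i$ lie in $\G$, the mass of $A$ is $J/C_0$. So its mean mass is at
least
\[
C_0^{-1}\Big(\E[J]-\sum_i\E[J;\ X_i\notin\G]\Big)\ge\frac{c_1}{2C_0}.
\]
For any $\eps>0$, the mass that $A$ gives to $\{z:d_{K'}(X(z))>\eps\}$ is at most
$C_0^{-1}\sup_{|w|>\eps}p_h(w)$, which tends to $0$ with $h$. Thus for every
$\eps>0$ we can choose $h$ so that
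\[
\P\big(d_{K'}(X(\sigma))\le\eps\big)\ge p:=\frac{c_1}{4C_0},
\]
and $p$ does not depend on $\eps$.

As $d_{K'}(0)=1$, we always have $d_{K'}(X(\sigma))\le S:=1+\max_{[0,1]^N}|X|$.
Choose $\beta\in(0,1]$ with $\E[S^\beta]\le1+p/4$, and then $\eps$ with
$\eps^\beta=\frac12$. Since $S\ge1$,
\[
\E\big[d_{K'}(X(\sigma))^\beta\big]\le\E[S^\beta]-\frac p2\le1-\frac p4 .
\]
Because $d_K(x+rX(\sigma))=r\,d_{K'}(X(\sigma))$, this is \eqref{eq:contract}
with $T=1$ and $\kappa=1-p/4$.
\fproof

\section{Consequences for the value function}\label{sec:value}

For a class $\mathcal S$ of stopping points, a reward $g\ge0$ and $\rho\ge0$, put
\[
V_\rho(g;\mathcal S)=\sup_{\tau\in\mathcal S}
\E\big[e^{-\rho\vol\tau}g(B(\tau))\big].
\]

\begin{corollary}\label{cor:value}
Suppose that $d=2$, $N\ge3$ and $\mathcal S=\T$, or that
$2\le d<2\lceil N/2\rceil$ and $\mathcal S=\Tr$.
\begin{itemize}
\item[(i)] Every probability measure on $\R^d$ is the law of $B(\tau)$ for some
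finite $\tau\in\mathcal S$. In particular $V_0(g;\mathcal S)=\sup g$ for every
Borel $g\geq0$.
\item[(ii)] Let $y\ne0$ and $g_n(x)=(1-n|x-y|)^+$. If $\rho>0$, or if $\rho=0$
and $d\ge3$, then
\[
\inf_nV_\rho(g_n;\mathcal S)>0,\qquad\text{while}\qquad
\lim_{n\to\infty}\widehat{(g_n)}_\rho(0)=0 .
\]
\end{itemize}
\end{corollary}

\dproof
(i) Choose a function of $B(\one)$ with the given law and use it as the target,
as Remark~\ref{rem:random} allows.

(ii) Let $\tau\in\mathcal S$ be finite with $B(\tau)=y$. Then
$V_\rho(g_n;\mathcal S)\ge\E[e^{-\rho\vol\tau}]>0$ for all $n$. Let $T_n$ be the
first time at which a Brownian motion is within distance $1/n$ of $y$. By
\eqref{eq:classical}, $\widehat{(g_n)}_\rho(0)\le\E[e^{-\rho T_n};T_n<\infty]$.
For $\rho>0$ this tends to $0$ because points are polar. For $d\ge3$ it is at
most $(n|y|)^{2-d}$.
\fproof

\begin{remark}
The effect is absent from the discounted problem for the real valued sheet. Let
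$d=1$ and $\rho>0$. Multiply \eqref{eq:fold} by $e^{\sqrt{2\rho}\,y-\rho\vol u}$,
integrate over $y$ and let all $u_k\to\infty$. This recovers, for every $N$ and
every $\tau\in\Tr$, the standard inequality
$\E[e^{\sqrt{2\rho}\,B(\tau)-\rho\vol\tau};\,\tau\neq\infty]\le1$. So if $g\ge0$
is Borel and vanishes on $(-\infty,0)$, then
\[
V_\rho(g;\Tr)=\sup_{y\ge0}\,g(y)e^{-\sqrt{2\rho}\,y},
\]
the lower bound being given by first passage times along a line. This is the
value of the level rules in \cite[Theorem~4.7]{AOPT}. General stopping points,
asked about in \cite[Remark~4.12]{AOPT}, thus gain nothing in that problem.
\end{remark}

\begin{remark}
Two questions are left open. For $d\ge3$ our stopping points that reach a
prescribed point are randomized, and we do not know whether ordinary ones attain
the threshold $d<2\lceil N/2\rceil$. We also do not know whether every compact
set of positive $(d-2\lceil N/2\rceil)$-capacity, regular or not, is reached by a
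randomized stopping point.
\end{remark}

\end{document}
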